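# The worst-case cost of depth-first search for optimal triangulation of Bayesian networks with large state spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian network, Optimal triangulation, Total table size, Depth-first search, Lower bound

## Abstract

The cost of junction tree inference is governed by the total table size of a triangulation. Ottosen and Vomlel minimize this quantity by a depth-first search (DFS) with branch and bound, a simplicial vertex rule and a coalescing map. Li and Ueno added pivot clique pruning (EDFS), which reduces the search space for $n$ variables from $n!$ to $(n-2)!$. The combined effect of these rules was left unanalyzed. We analyze it for networks whose numbers of states may grow with $n$, taking a largest clique as the pivot, as EDFS does. (1) If children are visited in a fixed vertex order, or cheapest first, both algorithms expand $n!/(\Theta(\log n))^n$ nodes in the worst case. (2) Every ordering of the children that is independent of the numbers of states expands at least $((1-o(1))\ln n)^n$ nodes in expectation on some network, and random shuffling expands at most $(2+\ln n)^n$ in expectation on every network. The lower bounds hold even if the search starts with an optimal upper bound. We also show that any exact pruning rule that ignores the numbers of states must retain $n!/((e+o(1))\ln n)^n$ elimination orders for some network structure.

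## 1. Introduction

Exact inference in a Bayesian network is usually carried out on a junction tree [1], whose nodes are the cliques of a triangulation of the moral graph. Each clique stores a table over the joint states of its variables. The sum of the table sizes therefore measures the cost of inference. Minimizing this total table size is NP-hard [2].

Ottosen and Vomlel [3] solved the problem exactly by searching over elimination orders. Their depth-first search (DFS) eliminates simplicial vertices without branching and discards nodes that cannot beat the best known triangulation. It also keeps a *coalescing map*, which discards a node when the same remaining graph has already been reached at no greater cost. In their experiments DFS was about as fast as best-first search. The extended algorithm (EDFS) of Li and Ueno [4] selects a largest clique of the remaining graph as a *pivot* and does not branch on its vertices.

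Li and Ueno bounded the resulting search space by $(n-2)!$, and they noted the difficulty of analyzing all the pruning rules together. There are only $2^n$ remaining graphs, a fact that best-first search and dynamic programming exploit [3,5,6]. One might hope that the coalescing map also makes depth-first search single-exponential, at least when the children of a node are visited in a good order.

In this paper, we show that this fails for the natural orderings, and we determine by how much. We call an ordering of the children *structural* if it is independent of the numbers of states. Minimum fill-in and minimum degree are examples. Our results for DFS and EDFS are as follows.

1. With any fixed vertex order, and also with the cheapest-first ordering, some network requires $n!/((e+o(1))\ln n)^n$ expansions (Theorem 1). No ordering requires more than $n!/((1-o(1))\ln n)^n$ on any network (Theorem 5).
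2. With any structural ordering, even a dynamic or randomized one, some network requires $((1-o(1))\ln n)^n$ expected expansions (Theorem 2). Random shuffling requires at most $(2+\ln n)^n$ (Theorem 4). In the worst case it is therefore optimal among structural orderings, up to a factor $e^{o(n)}$.
3. No exact pruning rule that ignores the numbers of states can reduce the $(n-2)!$ orders of [4] below $n!/((e+o(1))\ln n)^n$ in the worst case (Theorem 3).

The input consists of the network structure and the number of states of each variable. In the lower bounds these numbers have $O(n^2)$ bits. They must be unbounded for the first two results, although polynomially many states already force superexponential behavior (Section 4.5).

Repeated expansion of a state is a familiar source of bad examples in heuristic search [7,8]. Those constructions design the search graph and its costs freely. Here the search graph has up to $2^n$ states, all costs are determined by $n$ numbers, and four pruning rules must be overcome together. The closest work to our third result is by López, Karlsson and Bientinesi [9], who showed that every parenthesization of a matrix chain is uniquely optimal for some dimensions. This gives an exponential lower bound for triangulating a cycle, whereas ours is nearly factorial. We also use three classical ideas: the harmonic count of records in a random permutation [10], the nested neighborhoods between two complete sets of a triangulated graph [11], and elimination trees [12]. We know of no earlier superexponential lower bound for DFS or EDFS with the coalescing map.

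Section 2 fixes notation. Section 3 describes the algorithms and the nodes they expand. Section 4 proves the lower bounds, and Section 5 proves the upper bounds. Section 6 concludes.

## 2. The triangulation problem

### 2.1. Notation and definitions

Let $G=(V,E)$ be the moral graph, with $n=|V|$. Variable $v$ has $w(v)\ge 2$ states. For $K\subseteq V$, put $ts(K)=\prod_{v\in K}w(v)$. A *clique* is a maximal complete set, and $tts(H)$ is the sum of $ts(K)$ over the cliques of a graph $H$. A *triangulation* of $G$ is a chordal supergraph on $V$. We write $tts^*$ for the least total table size of a triangulation. For $Z\subseteq V$, let $N(Z)$ be the set of vertices outside $Z$ that have a $G$-neighbor in $Z$.

Eliminating a vertex makes its neighborhood complete and then removes the vertex. The vertex is *simplicial* if no fill-in edge is needed. For a partial elimination order $\tau$, let $U(\tau)$ be its vertex set, and let $H^\tau$ be $G$ together with its fill-in edges. We abbreviate $tts(H^\tau)$ to $tts(\tau)$.

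After a set $U$ has been eliminated, two remaining vertices are adjacent exactly when they are adjacent in $G$ or both lie in $N(Z)$ for a component $Z$ of $G[U]$ [13]. The remaining graph thus depends only on $U$, and we denote it by $G/U$.

For $v$ in $\tau$, let $Z_v$ be the component containing $v$ in the subgraph of $G$ induced by $v$ and its predecessors in $\tau$. The *bag* $B_v=\{v\}\cup N(Z_v)$ consists of $v$ and its neighbors at the time of its elimination.

### 2.2. Total table size of a partial order

The next two lemmas are the properties behind branch and bound and coalescing in [3]. We prove them in the form that we need.

**Lemma 1.** *Adding an edge to a graph does not decrease its total table size. If every variable has at least three states, it strictly increases it.*

**Proof.** Let $uv$ be the new edge. At least one new clique contains $u$ and $v$. Every lost clique is $C\setminus\{u\}$ or $C\setminus\{v\}$ for such a new clique $C$. These two sets have combined size $ts(C)(1/w(u)+1/w(v))$. □

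A nonempty set $K\subseteq V\setminus U$ is *covered by* $U$ if $K\subseteq N(Z)$ for some component $Z$ of $G[U]$. Let $g(\tau)$ be the sum of $ts(B_v)$ over those $v$ in $\tau$ whose bag is not covered by the predecessors of $v$. Let $h(U)$ be the sum of $ts(K)$ over the cliques $K$ of $G/U$ not covered by $U$.

**Lemma 2.** *We have $tts(\tau)=g(\tau)+h(U(\tau))$. If $v$ is not simplicial when it is eliminated, its bag is counted in $g(\tau)$.*

**Proof.** Let $U'$ be the vertex set of a prefix of $\tau$, and let $K\subseteq V\setminus U'$ be nonempty. A vertex $u\in U'$ is adjacent in $H^\tau$ to all of $K$ exactly when $K\subseteq N(Z_u)$. Such a $u$ exists exactly when $U'$ covers $K$. Indeed, each $Z_u$ lies in a component of $G[U']$, and each component equals $Z_u$ for its last vertex $u$.

A clique of $H^\tau$ that meets $U(\tau)$ is the bag of its first vertex, and $B_v$ can be enlarged only by a predecessor of $v$. The other cliques of $H^\tau$ are the cliques of $G/U(\tau)$ that no eliminated vertex enlarges. This proves the formula. Finally, a covered bag is already complete before $v$ is eliminated. □

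The contribution of $v$ to $g$ depends only on $v$ and the set of its predecessors. Hence, if $U(\tau)=U(\tau')$ and $\gamma$ is a common continuation, then

$$tts(\tau\gamma)-tts(\tau'\gamma)=tts(\tau)-tts(\tau')=g(\tau)-g(\tau'). \tag{1}$$

## 3. The depth-first search algorithms

### 3.1. Search tree and child orderings

Algorithm 1 restates Algorithms 1 and 5 of [4]. We omit clique maintenance, which affects only the time per node. In DFS, every remaining vertex is a *branching vertex*. In EDFS, the vertices of one largest clique of the remaining graph are excluded. Ties between largest cliques are broken by any rule that depends only on the remaining graph.

**Algorithm 1** Depth-first search with all pruning rules.

```
1: root ← eliminate simplicial vertices until none is left
2: best ← tts of some triangulation;  map[U] ← ∞ for all U
3: if a vertex remains then Expand(root)

4: procedure Expand(τ)
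5:    for each branching vertex v of τ do
6:       τ' ← τ, then v, then simplicial vertices until none is left
7:       if no vertex remains then best ← min(best, tts(τ'))
8:       else if tts(τ') < best and tts(τ') < map[U(τ')] then
9:          map[U(τ')] ← tts(τ');  Expand(τ')
```

A simplicial vertex stays simplicial when other vertices are deleted. The order of the simplicial eliminations therefore affects neither $U(\tau')$ nor $H^{\tau'}$.

Let $\mathcal T$ be the tree that would be generated without the two tests in line 8. It does not depend on the numbers of states, and nodes with the same eliminated set have the same continuations in it. A node is *expanded* if Expand is called on it.

A *child ordering* specifies the order of the loop in line 5 at every node of $\mathcal T$. We consider the following kinds.

- A *structural* ordering depends only on the network structure, the node, and possibly random bits.
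- A *fixed* ordering follows one linear order on $V$ that depends only on the structure, such as the input numbering.
- The *random* ordering uses an independent uniform permutation at each node.
- The *cheapest-first* ordering sorts the children by increasing $tts$, with arbitrary ties. It is not structural.

### 3.2. The expanded nodes

A non-leaf node $\tau$ is a *record* if $tts(\tau)<tts(\tau')$ for every node $\tau'$ with $U(\tau')=U(\tau)$ that precedes it in the depth-first traversal of $\mathcal T$.

**Lemma 3.** *Every record $\tau$ with $tts(\tau)<tts^*$ is expanded. Every expanded node is a record.*

**Proof.** The ancestors of a record are records. Otherwise, we could replace an ancestor by an earlier node with the same eliminated set and no greater cost, repeat the continuation, and contradict (1). A record passes the map test whenever it is generated. By Lemma 1, its ancestors cost no more than it does. Since $best\ge tts^*$ throughout, the first claim follows.

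Suppose that $\tau$ is expanded but is not a record. Let $\tau'$ be the first node with $U(\tau')=U(\tau)$ and $tts(\tau')\le tts(\tau)$. Then $\tau'$ is a record that precedes $\tau$. Since $best$ never increases and $\tau$ passes the bound test, $\tau'$ and its ancestors pass both tests. Thus $\tau'$ enters the map before $\tau$ is generated, and $\tau$ is discarded. This is a contradiction. □

## 4. Lower bounds

### 4.1. Layered networks

We construct networks in which elimination orders are compared lexicographically, so that an improvement at one step outweighs all later steps. A separate four-cycle carries a large unavoidable cost that the bound test does not see.

Fix $k\ge3$, $t\ge1$ and $m\ge1$. The network has the following variables and arcs.

- There are $k$ chains $v_{i,1}\to\dots\to v_{i,t+1}$. *Layer* $j$ is $L_j=\{v_{1,j},\dots,v_{k,j}\}$, and $v^+$ denotes the chain successor of $v$.
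- A set $X$ of $m$ variables forms a complete acyclic digraph. There are three further variables $a,b,d$, with arcs from all of $X$ to $a$ and to $d$, and an arc $d\to b$.
- For $j\le t$, a sink $z_j$ has parent set $L_j$. A sink $z_{t+1}$ has parent set $Q=L_{t+1}\cup\{a,b\}$.

There are $(k+1)(t+1)+m+3$ variables. In the moral graph, the layers and $Q$ are complete, and consecutive layers are joined by a perfect matching. For each $x\in X$, the cycle $x,a,b,d$ is chordless.

A *ranking* $r$ maps each layer bijectively to $\{1,\dots,k\}$. Put $\rho=30k$, choose an integer $M\ge 3t+4$, and put $W=\rho^M$ and $D=W^{k+2}$. Define

$$w(v)=W\rho^{-j}\bigl(1-r(v)\rho^{-2j}\bigr)\qquad (v\in L_j). \tag{2}$$

These are integers between $W\rho^{-t-2}$ and $W$. Every variable of $L_j$ has more states than every variable of $L_{j+1}$. Give three states to $a,b,d$ and to each sink. Give $X$ table size $D$, either by taking $m=1$ with $D$ states, or by taking $m=k+2$ with $W$ states each.

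A *sweep* is a partial order that eliminates the sinks and then repeatedly eliminates a vertex of the lowest nonempty layer among $L_1,\dots,L_t$. It is *complete* if it exhausts these layers. For an incomplete sweep, let $L_j$ be the lowest nonempty layer, and let $A$ be its set of remaining vertices. We call the vertices of $A$ *admissible*. The *front*

$$F=A\cup\{v^+:v\in L_j\setminus A\}$$

contains the first remaining vertex of each chain. For $v\in A$, put $K_v=(F\setminus A)\cup\{v,v^+\}$.

**Lemma 4.** *Let $\tau$ be an incomplete sweep, and let $U=U(\tau)$.*

*(a) The graph $G/U$ is $G-U$ with $F$ made complete. Eliminating $v\in A$ creates the bag $F\cup\{v^+\}$, which is not covered by $U$.*

*(b) No remaining vertex outside $A$ is simplicial, and $v\in A$ is simplicial exactly when $|A|=1$. Every vertex of $L_{j+1}\cup\dots\cup L_t$ has at least $k+1$ neighbors in the layers.*

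*(c) No largest clique of $G/U$ meets $A$.*

*(d) We have $h(U)=h_j+\sum_{v\in A}ts(K_v)$, where $h_j$ depends on $\tau$ only through $j$. Moreover, $tts(\tau)<tts^*$.*

**Proof.** (a) We use induction. The neighbors of $v\in A$ are $F\setminus\{v\}$ and $v^+$, and they form the next front. The only eliminated $G$-neighbor of $v^+$ is $z_{j+1}$. This sink is isolated in $G[U]$ and is not adjacent to $v$, so no set containing $v$ and $v^+$ is covered.

(b) The vertex $v^+$ is adjacent to all of $F\setminus A$ and to no vertex of $A\setminus\{v\}$. This settles $v\in A$.

A vertex $u\in L_i$ with $i>j$ has a neighbor in $L_{i-1}$. This is its chain predecessor if $u\notin F$, and any vertex of $A$ otherwise. That neighbor is not adjacent to $u^+$ if $i\le t$, or to $a$ if $i=t+1$. Thus $u$ is not simplicial. For $i\le t$, this neighbor, $u^+$ and $L_i\setminus\{u\}$ make up $k+1$ neighbors. All other remaining vertices lie on chordless four-cycles.

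(c) The cliques meeting $A$ are the sets $K_v$ and, when $|A|\ge2$, the front. They have at most $k+1$ vertices, whereas $|Q|=k+2$.

(d) The front, the later layers and $Q$ are covered. The uncovered cliques of $G/U$ are the sets $K_v$, the edges $\{u,u^+\}$ with $u\in L_{j+1}\cup\dots\cup L_t$, and the sets $\{b,d\}$, $X\cup\{a\}$ and $X\cup\{d\}$. This gives the formula for $h$.

The last two cliques contribute $6D$ to $tts(\tau)$. By Lemma 2, there are at most $kt+t+2\le W$ other terms, each at most $W^{k+1}$. Hence $tts(\tau)\le7D$. Every triangulation contains the edge $ad$ or all edges $xb$ with $x\in X$. It therefore has $X\cup\{a,d\}$ or $X\cup\{a,b\}$ as a complete set, and $tts^*\ge9D$. □

By (b), the root of $\mathcal T$ eliminates exactly the sinks. By (b) and (c), every incomplete sweep that extends the root and has $|A|\ge2$ is a node of $\mathcal T$, for both algorithms. We call these *sweep nodes*. The last vertex of each layer is removed by the simplicial rule.

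**Lemma 5.** *Let $\tau'$ and $\tau$ be sweeps with the same vertex set. Suppose that, at their first difference, $\tau'$ eliminates a layer vertex $u$ and $\tau$ eliminates $v$. If $r(u)>r(v)$, then $g(\tau')>g(\tau)$.*

**Proof.** Let $F$ be the front at the first difference, and let $u,v\in L_j$. Put $\varepsilon=\rho^{-2j}$ and $\delta=k\varepsilon/\rho^2$. If a sweep continues from this point with $v_0,v_1,\dots$, then

$$ts(B_{v_i})=ts(F)\,w(v_i^+)\prod_{l<i}\frac{w(v_l^+)}{w(v_l)}.$$

All these bags are counted in $g$. Divide their sizes by $ts(F)W\rho^{-j-1}$, and call the results $T_i'$ for $\tau'$ and $T_i$ for $\tau$. The layer of $v_i$ is the same in both sweeps. Also $v_0,v_1\in L_j$, because both sweeps eliminate $u$ and $v$.

On $L_{j+1}$, the last factor in (2) lies in $[1-\delta,1]$. Thus $T_0'-T_0\ge-\delta$, and

$$T_1'-T_1\ge\frac1\rho\left(\frac{(1-\delta)^2}{1-r(u)\varepsilon}-\frac1{1-r(v)\varepsilon}\right)\ge\frac{\varepsilon-4\delta}{\rho}.$$

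For $i\ge2$, each term involves $2i+1$ such factors, all in $[1-k\varepsilon,1]\subseteq[1/2,1]$. Hence $T_i'\ge(1-k\varepsilon)^{2i+1}T_i$ and $T_i\le(2/\rho)^i$. It follows that

$$\sum_{i\ge2}(T_i-T_i')\le k\varepsilon\sum_{i\ge2}(2i+1)(2/\rho)^i\le24\delta.$$

Altogether,

$$\sum_i(T_i'-T_i)\ge\frac{\varepsilon}{\rho}-26\delta=\frac{\varepsilon}{\rho}\left(1-\frac{26k}{\rho}\right)>0.\qquad\square$$

A sweep is *improving* if each of its branching vertices has smaller rank than all admissible vertices tried before it at the same node. This is a local condition, but it guarantees expansion.

**Lemma 6.** *Suppose that $M=(t+2)(k+3)$, or that $t=1$. Under any child ordering, every improving sweep node is expanded.*

**Proof.** Let $\tau$ be such a node. By Lemmas 3 and 4(d), it suffices to show that $\tau$ is a record. Let $\tau'$ be an earlier node with $U(\tau')=U(\tau)$.

Suppose first that $\tau'$ is a sweep. At the last common ancestor, it takes an admissible vertex that is tried before the one taken by $\tau$. This vertex has greater rank, so $g(\tau')>g(\tau)$ by Lemma 5.

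Otherwise, consider the first vertex at which $\tau'$ ceases to be a sweep. It belongs to $U(\tau)$, so it is a non-admissible vertex of $L_1\cup\dots\cup L_t$. This is impossible if $t=1$. For $t>1$, Lemmas 2 and 4(b) show that its bag contributes at least

$$(W\rho^{-t-2})^{k+2}=\rho^{t+2}W^{k+1}>ktW^{k+1}$$

to $g(\tau')$. This exceeds the combined contribution of all layer vertices to $g(\tau)$. The sinks contribute equally to both, so again $g(\tau')>g(\tau)$.

In both cases, (1) gives $tts(\tau')>tts(\tau)$. □

**Example 1.** Let $k=4$ and $t=1$. Name the vertices of $L_1$ by their ranks, and suppose that they are tried in the order $4,3,2,1$. The search first expands $\langle4,3\rangle$ and later generates $\langle3,4\rangle$. The second node has the same remaining graph but is cheaper, so it is expanded too. All twelve ordered pairs are expanded, although they produce only six remaining graphs.

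For Theorems 1–3, we choose the parameters for a given large $n$ as

$$t=\lfloor\ln n\rfloor,\qquad m=1,\qquad k=\left\lfloor\frac{n-4}{t+1}\right\rfloor-1,\qquad M=(t+2)(k+3). \tag{3}$$

We add isolated three-state variables to reach exactly $n$. They are eliminated at the root and add the same constant to all total table sizes. Every number of states has $O(n^2)$ bits.

We have $k=(1+o(1))n/\ln n$, $kt=n-k-O(\ln n)$ and $k\ln k=n+o(n)$. By Stirling's formula,

$$(k!/2)^t=\left(\frac{n}{e^2\ln n}\right)^ne^{o(n)}=\frac{n!}{((e+o(1))\ln n)^n}. \tag{4}$$

### 4.2. Fixed and cheapest-first orderings

**Theorem 1.** *Run DFS or EDFS with any fixed ordering, or with the cheapest-first ordering. For all large $n$, there is an $n$-variable network, with numbers of states of $O(n^2)$ bits, on which at least*

$$\frac{n!}{((e+o(1))\ln n)^n}$$

*nodes are expanded. This holds even if $best$ is initialized to $tts^*$.*

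**Proof.** We choose $r$ so that the admissible vertices are tried in decreasing rank at every sweep node with $|A|\ge3$. Every admissible choice there is then improving. When $|A|=2$, the first admissible choice is improving. This gives at least $(k!/2)^t$ improving sweep nodes with $j=t$ and $|A|=2$. Lemma 6 and (4) then finish the proof.

For a fixed ordering, let $r$ decrease along that order within each layer.

For cheapest-first, put $r(v_{i,j})=i$. Consider a sweep node with front $F$ and $|A|\ge3$. The child for $v\in A$ involves no simplicial elimination. By Lemmas 2 and 4(d), its total table size is

$$C+ts(F)\,w(v^+)+\sum_{u\in A\setminus\{v\}}ts(K_u),$$

where $C$ is independent of $v$ and the sets $K_u$ are those of the child.

Each $K_u$ arises from the child's front by replacing at least one vertex of $L_j$ with a single vertex of $L_{j+1}$. That front has smaller table size than $F$. The last sum therefore lies between $0$ and $k\cdot ts(F)$.

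Increasing $r(v)=r(v^+)$ by one decreases $w(v^+)$ by at least $\rho^{M-3t-3}\ge\rho>k$. Hence the children of greater rank are strictly cheaper and are tried first. □

### 4.3. Structural orderings

A dynamic ordering may rearrange the admissible vertices after every step, so we can no longer match a single ranking to it. We choose the ranking at random instead. The difficulty is that an improving prefix reveals information about the remaining ranks, and the ordering can exploit it. The next lemma controls this information.

Consider $k$ items with distinct real values. A *schedule* assigns to each sequence of distinct items a linear order on the other items, without reference to the values. A permutation $(v_1,\dots,v_k)$ is *improving* if each $v_i$ has smaller value than all items that precede it in the order assigned to $(v_1,\dots,v_{i-1})$.

**Lemma 7.** *Let $\lambda>0$. Give item $u$ the value $\theta_u+E_u$, where $\theta_u\ge0$ and the $E_u$ are independent exponential variables of mean one. For every schedule, the expected number of improving permutations is at least*

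$$\alpha_k\exp\Bigl(-\lambda\sum_u\theta_u\Bigr),\qquad\text{where}\quad \alpha_k=\prod_{i=1}^k\frac{\ln(1+\lambda i)}{1+\lambda}.$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Put $\Theta=\sum_u\theta_u$ and $q=\lceil\lambda k/(1+\lambda)\rceil$.

First, suppose that at least $q$ of the shifts $\theta_u$ are zero. For $x>0$, let $y_u(x)=\max(x-\theta_u,0)$. Let $S_u(x)$ be the sum of $y_{u'}(x)$ over the items $u'$ that precede $u$ in the order assigned to the empty sequence.

For $x>\theta_u$, the event that $u$ has value $x$ and all preceding items have greater values has density

$$e^{-y_u(x)-S_u(x)}\ge e^{-x-S_u(x)}.$$

Conditioned on this event, the other values are again independent shifted exponentials. Each preceding shift $\theta_{u'}$ becomes $\max(\theta_{u'},x)$, so the shifts sum to at most $\Theta+S_u(x)$. By induction, the required expectation is at least

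$$\alpha_{k-1}e^{-\lambda\Theta}\int_0^\infty e^{-x}\sum_{u:\,\theta_u<x}e^{-(1+\lambda)S_u(x)}\,dx. \tag{5}$$

The quantity $1-e^{-(1+\lambda)y_u(x)}$ is at most $(1+\lambda)x$, and it vanishes if $\theta_u\ge x$. Multiplying it by $e^{-(1+\lambda)S_u(x)}$ and summing over $u$ gives a telescoping sum. Hence

$$(1+\lambda)x\sum_{u:\,\theta_u<x}e^{-(1+\lambda)S_u(x)}\ \ge\ 1-e^{-(1+\lambda)\sum_u y_u(x)}\ \ge\ 1-e^{-\lambda kx},$$

where the last step uses $\sum_u y_u(x)\ge qx$. Since

$$\int_0^\infty e^{-x}\,\frac{1-e^{-\lambda kx}}{x}\,dx=\ln(1+\lambda k),$$

expression (5) is at least $\alpha_ke^{-\lambda\Theta}$.

Next, consider arbitrary shifts, and let $\varphi$ be the $q$-th smallest. All values exceed $\varphi$ with probability at least $e^{-(q-1)\varphi}$. Condition on this event and subtract $\varphi$ from every value. The new shifts are $\max(\theta_u-\varphi,0)$. At least $q$ of them are zero, and they sum to at most $\Theta-(k-q+1)\varphi$. The first case now gives the lower bound

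$$\alpha_ke^{-\lambda\Theta}\exp\bigl((\lambda(k-q+1)-(q-1))\varphi\bigr).$$

The last factor is at least one, because $(1+\lambda)(q-1)\le\lambda k$. □

**Theorem 2.** *Run DFS or EDFS with any structural ordering. For all large $n$, there is an $n$-variable network, with numbers of states of $O(n^2)$ bits, on which the expected number of expanded nodes is at least $((1-o(1))\ln n)^n$. This holds even if $best$ is initialized to $tts^*$.*

**Proof.** Use the structure (3). Give the layer vertices independent exponential values of mean one, and rank each layer by increasing value. Fix the random bits of the ordering.

After any given sweep of $L_1,\dots,L_{j-1}$, the ordering induces a schedule on $L_j$. This schedule is independent of all the values. Whether the given sweep is improving depends only on the values in the earlier layers. Applying Lemma 7 with zero shifts to one layer after another, we find that the expected number of improving complete sweeps is at least $\alpha_k^t$.

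Deleting the last two vertices of such a sweep gives an improving sweep node, and each node arises at most twice. By Lemma 6, at least $\alpha_k^t/2$ nodes are expanded in expectation. Averaging also over the random bits shows that some ranking attains this bound.

Take $\lambda=1/\ln k$. For $i\ge k/\ln k$, we have $\ln(1+\lambda i)\ge\ln k-2\ln\ln k$. For the at most $k/\ln k$ other indices, we have $\ln(1+\lambda i)\ge\lambda/2$. Thus $\alpha_k\ge((1-o(1))\ln k)^k$. The theorem follows from $\ln k=(1-o(1))\ln n$ and $kt=n-O(n/\ln n)$. □

### 4.4. Other pruning rules

Pivot clique pruning selects, from the graph alone, a set of orders that contains an optimal one for every choice of the numbers of states. The next theorem limits all rules with this property. In particular, it covers every way of choosing pivots from the graph.

**Theorem 3.** *For all large $n$, there is an $n$-variable network structure with the following property. Any set of elimination orders that contains an optimal order for every choice of the numbers of states has at least $n!/((e+o(1))\ln n)^n$ members.*

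**Proof.** Use the structure (3), fix a ranking, and let $H$ be an optimal triangulation. For $j\le t$, the $H$-neighborhoods in $L_{j+1}$ of the vertices of $L_j$ are nested, since two incomparable ones would give a chordless four-cycle (cf. [11]). Sorting each layer by increasing neighborhood gives a complete sweep $\sigma$.

By Lemma 4(a), the fill-in edges of $\sigma$ are the pairs $vu^+$ in which $u$ precedes $v$ in the same layer. All of them belong to $H$.

After $\sigma$, the layer $L_{t+1}$ can be eliminated without fill-in. We can then finish by eliminating $X$ first, which adds only $ad$. Alternatively we can eliminate $d$ first, which adds only the edges $xb$ with $x\in X$. For one of these two continuations $\gamma$, the graph $H$ contains $H^{\sigma\gamma}$. Lemma 1 gives $H=H^{\sigma\gamma}$.

By (1) and Lemma 5, optimality forces $\sigma$ to list each layer in increasing rank. The edges of $H$ thus determine the ranking of $L_1,\dots,L_t$. The $(k!)^t$ such rankings have pairwise disjoint sets of optimal orders, and (4) completes the proof. □

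### 4.5. The number of states

The networks above have very large state spaces. The following proposition shows that unbounded state spaces are necessary for superexponential behavior, and that polynomial ones suffice.

**Proposition 1.** *The following hold for DFS and EDFS.*

*(a) If every variable has at most $c$ states, at most $(2c)^n$ nodes are expanded.*

*(b) Among networks with at most $(10n)^7$ states per variable, the worst case is at least $(n!)^{1/3-o(1)}$ expansions for each fixed ordering and for cheapest-first. For each structural ordering, it is at least $(\ln n)^{(1/3-o(1))n}$ expected expansions.*

**Proof.** (a) By Lemma 1, every total table size is an integer between $1$ and $c^n$. Expanded nodes with the same eliminated set have distinct total table sizes.

(b) Take $t=1$, $M=7$, $k=\lfloor(n-7)/3\rfloor$ and $m=k+2$. Every variable has at most $W=(30k)^7\le(10n)^7$ states, and Lemma 6 applies. The proofs of Theorems 1 and 2 give $k!/2$ and $\alpha_k/2$ expansions, respectively. □

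## 5. Upper bounds

### 5.1. The random ordering

**Theorem 4.** *With the random ordering, DFS and EDFS expand at most $(2+\ln n)^n$ nodes in expectation on every $n$-variable network.*

**Proof.** By Lemma 3, it suffices to count records. Fix $U\subsetneq V$, and call a node a $U$-node if its eliminated set is $U$. Let $R(\tau)$ be the expected number of $U$-nodes in the subtree of $\tau$ that are strictly cheaper than all earlier $U$-nodes of that subtree. If $\tau$ is a $U$-node, then $R(\tau)=1$.

Otherwise, let $\tau_1,\dots,\tau_s$, with $s\le n$, be the children whose subtrees contain $U$-nodes. Sort them by the least cost of such a node. A node below $\tau_i$ can be counted only if $\tau_i$ is visited before all of $\tau_1,\dots,\tau_{i-1}$. This event has probability $1/i$ and is independent of the orderings within the subtree. Therefore

$$R(\tau)\le\sum_{i=1}^s\frac{R(\tau_i)}{i}.$$

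A $U$-node has depth at most $|U|$, so the value of $R$ at the root is at most $(1+\ln n)^{|U|}$. Summing over $U$ gives at most $(2+\ln n)^n$. □

### 5.2. Arbitrary orderings

The coalescing map never admits the same partially triangulated graph twice for one eliminated set. We count these graphs. Small bags leave few choices at each step, whereas a large bag forces many steps at which there is no choice.

**Theorem 5.** *With any child ordering, DFS and EDFS expand at most $n!/((1-o(1))\ln n)^n$ nodes on every $n$-variable network.*

**Proof.** It suffices to count the pairs $(U(\tau),H^\tau)$ over the nodes of $\mathcal T$ with $U=U(\tau)\ne\emptyset$. Number the vertices.

Say that an eliminated vertex $v$ *encloses* $u\in N(Z_v)$ if all $G$-neighbors of $u$ lie in $Z_v\cup N(Z_v)$. Such a $u$ is simplicial immediately after $v$ is eliminated. Since the order of simplicial eliminations is immaterial, we may assume that the least vertex enclosed by $v$, if there is one, is eliminated next.

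Consider the elimination forest on $U$ [12]. The parent of $v$ is the first eliminated vertex of $N(Z_v)$, if there is one. The set $Z_v$ consists of $v$ and its descendants, and every vertex of $N(Z_v)\cap U$ is an ancestor of $v$. If $p$ is the parent of $v$, then $N(Z_v)\subseteq B_p$.

A vertex with at least two children is a *fork*. A vertex $p$ with exactly one child $v$ is *idle* if $B_p=N(Z_v)$, and *active* otherwise. Such a $p$ is idle exactly when $v$ encloses it. By our assumption, this happens exactly when $v$ encloses some vertex, and then $p$ is determined by $Z_v$.

First, we bound the number of forks and active vertices. Let there be $\ell$ leaves, $f<\ell$ forks and $s$ active vertices. Let $\omega$ be the largest bag size, and put $\kappa=\max(\omega,\ell)$.

Follow the path from a vertex with a largest bag to its root. The bag size drops by at most one per step, and it does not drop on entering an active vertex. The bag of the root has at most $1+n-|U|$ vertices. Hence at least $\omega-1-n+|U|$ vertices are idle or are forks, and $\ell+s\le n-\omega+1$. Together with $f<\ell$ and $f+s\le n-\ell$, this gives

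$$f+s\le n-\kappa.$$

Next, we encode the pair $(U,H^\tau)$. Cutting the edges between forks and their children splits the forest into $\ell+f$ paths, each starting at a leaf or a fork. We specify:

- the set of leaves;
- the list of forks, in order of elimination;
- the set of upper ends of the paths;
- for each active vertex with child $v$, its position in $N(Z_v)$, which is at most $\kappa$.

The positions are listed in the order in which the following decoder needs them. It builds the paths upward, first those starting at leaves in numerical order, and then those starting at forks in the listed order. When it adds $v$, it has added all descendants of $v$ and no proper ancestor. It therefore obtains $Z_v$ as the component of $v$ among the added vertices.

If $v$ is not an upper end, the next vertex is the least vertex enclosed by $v$, if one exists. Otherwise it is given by the next position. The decoder thus recovers $U$ and all bags, and hence $H^\tau$.

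For fixed $\kappa,\ell,f,s$, the number of codes is at most

$$\binom n\ell\binom n{\ell+f}n^f\kappa^s\le\left(\frac{en}{\kappa}\right)^{4\kappa}\kappa^{\,n-\kappa}. \tag{6}$$

Here we used $\binom n{\ell+f}\le\binom n\ell\binom nf$, the bound $\binom ni\le(en/\kappa)^\kappa$ for $i\le\kappa$, and $n^f\kappa^s\le(n/\kappa)^\kappa\kappa^{n-\kappa}$.

Finally, write $\kappa=xn/\ln n$. If $x>\sqrt{\ln n}$, then (6) is at most $e^{4n}n^ne^{-n\sqrt{\ln n}}$, which is below $(n/(e\ln n))^n$ for large $n$.

Otherwise $(en/\kappa)^{4\kappa}=e^{o(n)}$. For $x\le1/e$, we have $\kappa^{n-\kappa}\le(n/(e\ln n))^n$. For $1/e<x\le\sqrt{\ln n}$, we have $\kappa\ln\kappa=xn-o(n)$ uniformly, so

$$\kappa^{n-\kappa}=\left(\frac{n}{\ln n}\right)^n(xe^{-x})^ne^{o(n)}\le\left(\frac{n}{e\ln n}\right)^ne^{o(n)}.$$

There are at most $(n+1)^4$ choices of $\kappa,\ell,f,s$. Stirling's formula completes the proof. □

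## 6. Conclusions

We have analyzed DFS and EDFS with all their pruning rules in force, on networks with unrestricted numbers of states. With a fixed or cheapest-first ordering, the worst case is $n!/(\Theta(\log n))^n$ expansions, with or without pivot clique pruning. Shuffling the children lowers the worst-case expectation to $((1+o(1))\ln n)^n$, and no structural ordering improves this by an exponential factor. Neither an optimal initial upper bound nor faster clique maintenance changes these bounds.

The lower bounds concern these search algorithms and structural pruning rules. They do not bound the complexity of the triangulation problem itself. The hard networks also have tables far too large for practical inference, so they do not conflict with the speed-ups measured in [4].

Several questions remain open. The constant multiplying $\ln n$ in Theorems 1 and 5 is determined only to lie between $1$ and $e$. Theorems 1 and 2 do not cover every pivot rule, or orderings other than cheapest-first that inspect the numbers of states. It would be interesting to know whether either freedom allows a single-exponential depth-first search with polynomial work per node.
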